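# The limits of generalization bounds via distillation

Claude

*Autonomous unpublished manuscript*

**Abstract.** A distillation bound controls the test error of a teacher by its distance to a student, plus a uniform convergence bound for the student's class. Since that class need not contain the teacher, the known lower bounds on uniform convergence do not apply. This paper proves lower bounds for all student classes, even when the distillation distance is known exactly. On a Gaussian mixture in $\mathbb R^d$ that can be learned from one example, every distillation bound is vacuous until the sample size $n$ reaches order $N=\tilde\Theta(\sqrt d)$, and is $\Omega(\sqrt{N/n})$ afterwards. For a single student class, the threshold is asymptotically $n=N$ and the best possible bound is $(1+o(1))\frac1\pi\sqrt{N/n}$. The resulting gap between learning and certification is the largest possible, given the information in one unlabeled input. Moreover, below the threshold, no valid bound on the labeled sample can certify a student trained on an accurate teacher's hard labels, even when the teacher itself can be certified.

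## 1 Overview and main results

A trained predictor can generalize even though uniform convergence fails on every class containing it (Nagarajan and Kolter, 2019; Glasgow et al., 2023). Hsu, Ji, Telgarsky and Wang (2021), henceforth HJTW, offer a way around this obstacle. They distill the trained network, the *teacher*, into a simpler *student*, measure the distance between the two by data augmentation, and apply uniform convergence on the labeled sample only to the student. In their experiments this shrinks the bounds by about ten orders of magnitude.

How far could this method go with perfect augmentation, exact complexity calculations, and the best conceivable students? Existing lower bounds cannot say, since they find an overfitted predictor among the outputs of the training algorithm. A student class may omit all of those outputs, and its members may be arbitrary nonlinear functions designed to avoid overfitting.

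This work answers the question on the two-component Gaussian mixture.

- **Lower bounds for every student class.** Distillation bounds remain vacuous long after the problem has been learned (Theorem 1.2). At no sample size do they improve on the linear margin bound by more than a constant factor, even when they select among infinitely many classes (Theorem 1.3). For one class, the threshold and leading constant are sharp (Proposition 1.4).
- **A lower bound for every proof technique.** A student trained on hard labels cannot be certified from the labeled sample by any bound that holds for all students simultaneously (Theorem 1.5).
- **A converse.** At constant accuracy, the ratio between the sample sizes needed to certify and to learn is at most of the order of the information in one unlabeled input. The example attains this ratio (Proposition 1.6).

### 1.1 An abstract distillation bound

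Labels are $\pm1$, and a predictor is identified with its loss. Thus a *predictor* is a measurable $g:\mathbb R^d\times\{\pm1\}\to[0,1]$ with
$$g(x,1)+g(x,-1)\ge1 .$$
This covers the softmax loss $1-\phi_\gamma(h(x))_y$ of HJTW, for any function $h$ and temperature $\gamma$. It also covers the zero-one loss, every $[0,1]$-valued loss dominating it, and averages of these.

Given a distribution $\mu$ and a sample $S\sim\mu^n$, let $L(g)$ and $\hat L(g)$ be the population and sample means of $g$. The *distillation distance* is $\Phi(f,g):=\mathbb E_\mu|f-g|$. The *approximation error* and *uniform deviation* of a class $\mathcal G$ are
$$\operatorname{App}(\mathcal G):=\inf_{g\in\mathcal G}L(g),\qquad \operatorname{Dev}(\mathcal G):=\mathbb E_S\sup_{g\in\mathcal G}\big(L(g)-\hat L(g)\big).$$
Fix classes $\mathcal G_1,\mathcal G_2,\dots$, weights $q_j>0$ with $\sum_jq_j\le1$, and $\delta\in(0,1)$. The *ideal distillation bound* for a teacher $f$ is
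$$U(f):=\inf_j\inf_{g\in\mathcal G_j}\Big[\Phi(f,g)+\hat L(g)+\operatorname{Dev}(\mathcal G_j)+e_j\Big],\qquad e_j:=\sqrt{\frac{\ln(1/(q_j\delta))}{2n}}. \tag{1}$$
By McDiarmid's inequality and a union bound, with probability at least $1-\delta$ every $f$ satisfies $L(f)\le U(f)$.

Lemma 1.1 and Theorem 1.3 of HJTW are high-probability upper estimates of $2U(f)$, where the factor 2 converts softmax loss to classification error. Indeed, in their Lemma A.1 the augmentation terms bound $\Phi(f,g)$. The Rademacher term of the student's loss class bounds the deviation, since $\operatorname{Dev}(\mathcal G_j)\le2\operatorname{Rad}(\mathcal G_j)+2e_j$ with probability at least $1-q_j\delta$. In their Theorem 1.3, the $\mathcal G_j$ are computation graphs grouped by their norms.

A lower bound on $U$ therefore survives any improvement to their augmentation scheme, covering numbers or student architectures. A value $U\approx1/2$ is vacuous.

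### 1.2 Concrete lower bounds for a Gaussian mixture

Fix positive integers $d$ and $N$. Draw a *task* $\theta\sim\mathcal N(0,I_d/N)$, and let $\mu_\theta$ be the law of $(x,y)$, where
$$y\sim\mathrm{Uniform}(\{\pm1\}),\qquad x=y(\theta+\xi),\qquad \xi\sim\mathcal N(0,I_d).$$
The classes and weights in (1) may depend on $d$, $N$, $n$ and the training algorithm, but not on $\theta$. Without this restriction, the Bayes classifier alone would be a perfect student class. Probabilities below include the draw of $\theta$.

When $d\gg N^2$ the problem is easy. Call a network $h(x)=\sum_kc_k\max\{0,\langle v_k,x\rangle\}$ *aligned* if each $v_k=c_k\sum_i\alpha_{ik}y_ix_i$ with $\alpha_{ik}\ge0$, and both signs of $c_k$ occur among the nodes with $v_k\neq0$.

The perceptron, the bias-free support vector machine, and gradient descent on logistic regression started at zero all give aligned networks with two nodes. When $S$ contains both labels, every KKT point of margin maximization for two-layer ReLU networks is aligned. Such points arise as limit directions of gradient flow (Lyu and Li, 2020).

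**Proposition 1.1.** *Any algorithm returning an aligned network has expected classification error at most $n\exp\big(-\frac d{2(N+1)^2}\big)$. The averaging rule $x\mapsto\langle\sum_iy_ix_i,x\rangle$ has expected error at most $\exp\big(-\frac{dn}{2(N+1)(N+n)}\big)$.*

Increasing $d$ sends these errors to zero. It has no effect on the following lower bounds. Define
$$M:=1\ \text{ if } n\le N,\qquad M:=\Big\lceil\tfrac\pi2\sqrt{n/N}\Big\rceil\ \text{ if } n>N.$$

**Theorem 1.2.** *Let $d$, $N$, $n$ and the student classes be arbitrary.*

1. *With one class, every teacher satisfies $\mathbb E\,U(f)\ge\frac1{2M}-\mathbb E\,L(f)$.*
2. *With $J$ classes, with probability at least $1-\delta$, every $f$ satisfies*
$$U(f)\ge\frac1{2M}-L(f)-2\sqrt{\frac{\ln(J/\delta)}N}.$$
3. *With countably many classes and $n\le N/6$, with probability at least $1-\delta$, every $f$ satisfies $U(f)\ge\frac12-L(f)$.*

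The third part says that a more accurate teacher forces a bound closer to vacuous. The next theorem treats countable families at all sample sizes, with no logarithmic loss.

**Theorem 1.3.** *There are universal constants $c>0$ and $N_0$ with the following property. For all $N\ge N_0$, all $d$ and $n$, and every countable weighted family of classes, with probability at least $1-\delta-e^{-N/128}$, every $f$ satisfies*
$$U(f)\ge c\min\big\{1,\sqrt{N/n}\big\}.$$

The inputs have norm about $\sqrt d$, and for $d\gg N$ the margin is about $\sqrt{d/N}$. Thus $\sqrt{N/n}$ is the order of the classical margin bound for linear predictors.

Linear students also attain the constants in Theorem 1.2. Given a link $\psi:\mathbb R\to[0,1]$ with $\psi(b)+\psi(-b)=1$, let
$$\mathcal G_\psi:=\Big\{(x,y)\mapsto\psi\big(y\langle v,x\rangle\sqrt{N/d}\big):\|v\|=1\Big\}.$$

**Proposition 1.4.** *Fix $n$ and $N$, and use the single class $\mathcal G_\psi$ with weight $1$. If $\psi(b)$ is $(1-b)/2$ clipped to $[0,1]$, then every teacher satisfies*
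$$\limsup_{d\to\infty}\ \mathbb E[U(f)-L(f)]\le\tfrac12\sqrt{N/n}+e_1 .$$
*For every $\eta>0$ there are a link $\psi$ and a constant $C_\eta$ for which the right side can be replaced by $\frac{1+\eta}\pi\sqrt{N/n}+C_\eta N/n+e_1$.*

Consider an accurate teacher and a single class, with $d\to\infty$ and then $N\to\infty$. The best bound stops being vacuous exactly when $n/N$ passes $1$. As $n/N\to\infty$, it equals $(1+o(1))\frac1\pi\sqrt{N/n}$. Asymptotically, unrestricted students improve on the clipped linear student by a factor of $\pi/2$ and no more.

The closest earlier result is due to Glasgow et al. (2023). In a similar model, they rule out one-sided uniform convergence below the corresponding threshold, for classes that contain the outputs of a near-maximum-margin algorithm on every task. The requirement that one class serve a family of tasks is taken from their work. Here the class need not contain the teacher, or any linear predictor, which is what makes the results apply to distillation. The theorems also allow selection among classes, and determine the rate above the threshold.

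### 1.3 Beyond uniform convergence

One might try certifying the student by a different technique. Call $\Psi(g,S)$ a *valid bound* if, for every $\theta$, with probability at least $1-\delta$ over $S\sim\mu_\theta^n$, all predictors satisfy $L(g)\le\Psi(g,S)$. This allows sample compression, localized bounds and data-dependent priors, as well as bounds tailored to the Gaussian model.

**Theorem 1.5.** *Let $n\le N$, and let a teacher trained on $S$ have expected classification error $\varepsilon$. Let $g$ be produced by any algorithm whose only input is $m$ fresh inputs from $\mu_\theta$, together with the teacher's hard labels for them. For every valid bound $\Psi$, with probability at least $1-2\delta-m\varepsilon$,*
$$\Psi(g,S)\ge\frac12-\sqrt{\frac{\ln(1/\delta)}{\pi N}}.$$

### 1.4 The largest possible gap

The next statement holds for any prior over binary classification tasks. It adapts the arguments of Benedek and Itai (1991) and Beimel et al. (2013), and is included to calibrate the lower bounds.

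**Proposition 1.6.** *Fix an input distribution $\nu$, a learning algorithm, and $\delta\le1/e$. Let $\Theta_0$ be the set of tasks whose input marginal satisfies $\mathrm{KL}(\mu_{\theta,\mathcal X}\|\nu)\le\kappa$, and on which the algorithm, given $n_0$ examples, has loss at most $\varepsilon$ with probability at least $1/2$. There is a fixed class $\mathcal G$ with*
$$\ln|\mathcal G|\le2n_0(\kappa+1)+3+\ln\ln(1/\delta),\qquad\Pr[\theta\in\Theta_0,\ \operatorname{App}(\mathcal G)>\varepsilon]\le\delta .$$

A finite class has $\operatorname{Dev}(\mathcal G)\le\sqrt{\ln|\mathcal G|/(2n)}$. So at constant accuracy, distillation can certify an accurate teacher with $O(n_0(\kappa+1))$ examples. Section 2 shows that this product is also necessary.

### 1.5 Additional notation

A subscript, as in $L_\theta$ or $\operatorname{Dev}_\mu$, indicates the task or distribution. Write $t:=\sqrt{N/n}$, and let $u_i:=y_ix_i=\theta+\xi_i$ denote the *signed examples*, which are independent of the labels. To avoid measurability issues, classes are countable. A norm ball of networks, or $\mathcal G_\psi$, is replaced by a countable pointwise dense subset.

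## 2 Illustrative examples

**One example versus $\sqrt d$.** Take $N=\lfloor\sqrt d/\ln d\rfloor-1$. The classifier $h_1(x)=\langle y_1x_1,x\rangle$ has expected error at most $d^{-(\ln d)/2}$, and any aligned network has at most $n$ times that. Yet for $n\le N/6$ and small temperature, the bounds of HJTW for these teachers are at least $1-o(1)$, with probability $1-O(\delta)-o(1)$. This holds for students of any depth, width and architecture.

**Distillation can destroy a certificate.** The teacher $h_1$ has a valid bound. Assign it its error on the other $n-1$ examples plus $\sqrt{\ln(1/\delta)/(2(n-1))}$, and assign $1$ to all other predictors. For $1\ll n\le N$, this certifies error $o(1)$. Now train the same rule on one fresh input labeled by $h_1$. This student has at most twice the teacher's expected error, but by Theorem 1.5 no valid bound shows that it beats guessing.

**Perfect augmentation from the training set.** The exact distance in (1) can be made available without extra data. Adjoin a second copy of $\mathbb R^d$, and with probability $\eta$ replace an example by the point $\theta$ in that copy, labeled $+1$. With probability $1-(1-\eta)^n$, the training inputs reveal the marginal, giving an augmentation distribution with density ratio exactly $1$. By Lemma A.1, Theorem 1.2 still holds up to an additive $3\eta$.

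**Tightness of Proposition 1.6.** Fix a small constant $c_0>0$ and integers $n_0\ge1$ and $\kappa\ge1/c_0$. Set $N=\lfloor c_0n_0\kappa\rfloor$ and $d=N\kappa$. The marginal has divergence at most $\|\theta\|^2/2$ from $\mathcal N(0,I_d)$, and this is at most $\kappa$ with high probability. The averaging rule with $n_0$ examples has expected error at most $e^{-1/(8c_0)}$. Nevertheless, every student class gives an essentially vacuous bound up to $n=N=\Theta(n_0\kappa)$.

**What is not ruled out.** The Hölder densities in Lemma 1.2 of HJTW have $\kappa\le\ln(1+C_\alpha d^{\alpha/2})$ relative to the uniform distribution, so there the gap is at most logarithmic. Student classes built from data are not covered by (1), and neither are localized bounds for $n>N$. In particular, independent unlabeled data can help if it is used to *choose the class*. The theorems show that using it only to measure the distillation distance is not enough.

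## 3 Analysis overview and sketch of proofs

Since $\Phi(f,g)\ge L(g)-L(f)$ and $\hat L\ge0$,
$$U(f)+L(f)\ge\inf_j\big[\operatorname{App}(\mathcal G_j)+\operatorname{Dev}(\mathcal G_j)+e_j\big]. \tag{2}$$
It therefore suffices to show that no class has both small approximation error and small deviation.

### 3.1 Decoy tasks

A useful class contains a good student $g_w$ for most tasks $w$. Nothing else is known about these functions, so the proof must find a task for which the actual training examples are typical.

When $n=N$, take $w$ to be the average noise $\frac1n\sum_i\xi_i$. It is independent of $\theta$, but $(w,S)$ has exactly the law of $(\theta,S)$. Hence $g_w$ fits the sample as well as $g_\theta$ does, while being no better than chance on the true task. This proves vacuity, and also Theorem 1.5.

When $n>N$, no single decoy is this convincing. However, a decoy whose correlation with $\theta$ is $a$ can appear, to each training example, to have correlation $a+t\sqrt{1-a^2}$. The average loss of $g_w$ falls from at least $1/2$ at correlation $0$ to the approximation error at correlation $1$. Crossing this range takes about
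$$\int_0^1\frac{da}{t\sqrt{1-a^2}}=\frac\pi{2t}$$
steps, and the fall in each step is at most the uniform deviation. This gives the constant $1/\pi$. The optimal link spreads the fall evenly over the steps, so its slope approximates the arcsine density.

### 3.2 Selecting among classes

The infimum in (1) may choose among $e^{\Theta(N)}$ classes at a cost of order $t$. So each class must be shown to succeed on only an exponentially small set of tasks. Gaussian concentration gives this at constant scale, but not at the scale $t\ll1$.

Suppose the deviation is small on a set of measure at least $e^{-N/64}$. Most tasks are then within constant distance of that set, and they inherit small deviation after a small fraction of their examples is discarded. Paying for the discarded examples separately in each of the $1/t$ steps would be too costly. Instead, a Hermite expansion shows that the steps nearly telescope in $L^2$, so the payment is needed only once per dyadic range of correlations. Ranges near correlation $1$ contain few steps, which makes the total summable.

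A few further connections are worth recording. Other bounds through surrogates appear in Arora et al. (2018), Suzuki et al. (2020) and Bazinet et al. (2026). Negrea et al. (2020) defend uniform convergence using surrogate classes that may depend on the task, and the results here show that this dependence can be essential. Bartlett and Long (2021) and Gastpar et al. (2024) prove other impossibility results, for bounds evaluated on the trained model. Gaussian models learnable from one example were used by Schmidt et al. (2018) to study robustness, and by Feldman et al. (2025) to study memorization.

## A Comparison tools

The proofs use Gaussian concentration (Boucheron et al., 2013, Theorem 5.6): if $F$ is $\Lambda$-Lipschitz and $\theta\sim\mathcal N(0,I_d/N)$, then for $s\ge0$,
$$\Pr[F\le\mathbb EF-s]\le e^{-Ns^2/(2\Lambda^2)}, \tag{3}$$
and likewise for the upper tail.

Apply this to the distance from a nonempty closed set $Z$, whose mean is denoted $\bar r$. It gives $\Pr[\theta\in Z]\le e^{-N\bar r^2/2}$ and $\Pr[\operatorname{dist}(\theta,Z)>r]\le e^{-N(r-\bar r)_+^2/2}$. Multiplying,
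$$\Pr[\theta\in Z]\cdot\Pr[\operatorname{dist}(\theta,Z)>r]\le e^{-Nr^2/4}. \tag{4}$$

**Lemma A.1.** *Changing the distribution by $\tau$ in total variation changes $L(g)$ and $\operatorname{App}(\mathcal G)$ by at most $\tau$, and $\operatorname{Dev}(\mathcal G)$ by at most $2\tau$. As functions of $\theta$, the first two are $\frac1{\sqrt{2\pi}}$-Lipschitz and the third is $\frac2{\sqrt{2\pi}}$-Lipschitz. Moreover, $\operatorname{Dev}$ is nonnegative and nonincreasing in $n$.*

*Proof.* Predictors take values in $[0,1]$, which gives the claims for $L$ and $\operatorname{App}$. Couple the two samples so that each pair of examples differs with probability $\tau$. Then the expected supremum of the change in $\hat L$ is at most $\tau$, which gives the claim for $\operatorname{Dev}$.

The total variation distance between $\mu_\theta$ and $\mu_{\theta'}$ is
$$\Pr\big[|\mathcal N(0,1)|\le\|\theta-\theta'\|/2\big]\le\|\theta-\theta'\|/\sqrt{2\pi}.$$
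The last sentence follows from Jensen's inequality, since $\mathbb E\hat L=L$ and a sample mean is the average of its leave-one-out means. ∎

The next lemma compares deviations multiplicatively. For $B\subseteq\mathbb R^d$, let $\mathcal G_B:=\{(x,y)\mapsto g(x,y)\mathbf 1_B(yx):g\in\mathcal G\}$. The definition of $\operatorname{Dev}$ applies to this class unchanged.

**Lemma A.2.** *Let $\|\theta-\theta'\|\le r$ and $K\ge2e^{r^2}$. Let $B$ be the set on which the density ratio of $\mathcal N(\theta,I_d)$ to $\mathcal N(\theta',I_d)$ is at most $K$. Then*
$$\mu_\theta(yx\notin B)\le e^{r^2}/K,\qquad\operatorname{Dev}_\theta(\mathcal G_B)\le2K\operatorname{Dev}_{\theta'}(\mathcal G)+n^{-1/2}.$$

*Proof.* Under $\mathcal N(\theta,I_d)$ the ratio has mean $e^{\|\theta-\theta'\|^2}$, so Markov's inequality gives the first claim. In particular $\alpha:=\mu_\theta(yx\in B)\ge1/2$.

Let $Q$ be $\mu_\theta$ conditioned on $yx\in B$. Then $Q\le2K\mu_{\theta'}$, so $\mu_{\theta'}=\frac1{2K}Q+(1-\frac1{2K})Q'$ for some distribution $Q'$. Draw $\omega_1,\dots,\omega_n$ independently from $Q$. A sample from $\mu_{\theta'}$ is obtained by keeping each $\omega_i$ with probability $\frac1{2K}$, and otherwise drawing from $Q'$. Given the $\omega_i$, the expectation of $L_{\theta'}(g)-\hat L(g)$ is
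$$\frac1{2Kn}\sum_i\big(L_Q(g)-g(\omega_i)\big).$$
Jensen's inequality gives $\operatorname{Dev}_Q(\mathcal G)\le2K\operatorname{Dev}_{\theta'}(\mathcal G)$.

Next, let $\chi_i$ be independent Bernoulli$(\alpha)$ variables with average $\bar\chi$, marking the examples from $\mu_\theta$ that fall in $B$. Then
$$\operatorname{Dev}_\theta(\mathcal G_B)=\mathbb E\sup_{g\in\mathcal G}\Big[\frac1n\sum_i\chi_i\big(L_Q(g)-g(\omega_i)\big)+(\alpha-\bar\chi)L_Q(g)\Big].$$
The second term contributes at most $\mathbb E|\alpha-\bar\chi|\le n^{-1/2}$. Restoring the independent centered summands with $\chi_i=0$ can only increase the expected supremum of the first term, again by Jensen's inequality. So the first term contributes at most $\operatorname{Dev}_Q(\mathcal G)$. ∎

## B Proofs for Section 1.2

Call a pair $(a,b)$ *feasible* if $0\le a\le b\le1$ and $b-a\le t\sqrt{1-a^2}$. Its *decoy* is
$$w:=a\theta+\frac{b-a}N\sum_{i=1}^n\xi_i+\sqrt{1-a^2-(b-a)^2\frac nN}\;\zeta, \tag{5}$$
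where $\zeta\sim\mathcal N(0,I_d/N)$ is independent of everything else. The vectors $\theta,w,u_1,\dots,u_n$ are centered and jointly Gaussian, with independent coordinates. In each coordinate,
$$\operatorname{Var}(w)=\frac1N,\qquad\operatorname{Cov}(w,\theta)=\frac aN,\qquad\operatorname{Cov}(w,u_i)=\frac bN. \tag{6}$$

In the next lemma, $u\sim\mathcal N(\theta,I_d)$ given $\theta$, and $\|\cdot\|_2$ is the $L^2$ norm for the joint law of $(\theta,u)$.

**Lemma B.1.** *Fix a class $\mathcal G$ and $\varepsilon>0$. There are functions $H_{a,b}(\theta,u)\in[0,1]$, indexed by feasible pairs, and a function $\lambda$ on $[0,1]$, with the following properties.*

1. *$\mathbb EH_{a,b}=\lambda(b)$, where $\lambda(0)\ge\frac12$ and $\lambda(1)\le\mathbb E\operatorname{App}_\theta(\mathcal G)+\varepsilon$.*
2. *For every $\theta$ and measurable $B$,*
$$\mathbb E_u\big[\mathbf 1_B(u)\,(H_{a,a}-H_{a,b})(\theta,u)\big]\le\operatorname{Dev}_\theta(\mathcal G_B).$$
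3. *If $b<1$, then $\|H_{b,b}-H_{a,b}\|_2\le\frac{2(b-a)}{1-b}$.*

*Proof.* For $w\in\mathbb R^d$, let $g_w$ be the first member of $\mathcal G$ with $L_w(g_w)\le\operatorname{App}_w(\mathcal G)+\varepsilon$. Its loss on a signed example, averaged over the label, is
$$\varphi(w,u):=\tfrac12\big(g_w(u,1)+g_w(-u,-1)\big).$$
The definition of a predictor gives $\varphi(w,u)+\varphi(w,-u)\ge1$. Let $H_{a,b}(\theta,u)$ be the mean of $\varphi(w,u)$ over
$$w\sim\mathcal N\Big(a\theta+\tfrac{b-a}N(u-\theta),\ \tfrac1N\big(1-a^2-\tfrac{(b-a)^2}N\big)I_d\Big).$$
This is the conditional law of the decoy (5) given $\theta$ and $u_i=u$.

*Part 1.* By (6), the law of $(w,u_i)$ depends only on $b$, and hence so does $\mathbb EH_{a,b}=\mathbb E\varphi(w,u_i)$. Call this value $\lambda(b)$. At $b=0$, the vector $u_i$ is symmetric and independent of $w$, so $\lambda(0)\ge1/2$. At $a=b=1$ the decoy is $\theta$, so $\lambda(1)=\mathbb EL_\theta(g_\theta)$.

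*Part 2.* Fix $\theta$, and consider the random member $g_w(x,y)\mathbf 1_B(yx)$ of $\mathcal G_B$, with $w$ given by (5). The labels are independent of $(w,u_1,\dots,u_n)$, so its expected training loss is $\mathbb E_u[\mathbf 1_BH_{a,b}]$. Given $\theta$, the decoy has law $\mathcal N(a\theta,(1-a^2)I_d/N)$ and is independent of a fresh example. So its expected population loss is $\mathbb E_u[\mathbf 1_BH_{a,a}]$. The difference is at most the expected supremum over $\mathcal G_B$.

*Part 3.* Condition on $u=u_i$. Gaussian regression gives
$$\theta=\frac u{N+1}+\frac{\chi}{\sqrt{N+1}},\qquad w=\frac{bu}{N+1}+\sqrt{\frac{N+1-b^2}{N(N+1)}}\;\chi',$$
where $\chi,\chi'$ are standard Gaussian vectors, independent of $u$, with coordinatewise correlation
$$\rho_{a,b}=\frac{(N+1)a-b}{\sqrt{N(N+1-b^2)}}.$$
The denominator is at least $N$ and the numerator lies in $[-b,Nb]$. Therefore $|\rho_{a,b}|\le b$ and $|\rho_{b,b}-\rho_{a,b}|\le2(b-a)$.

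Write $\varphi(w,u)=F_{b,u}(\chi')$. The function $F_{b,u}$ takes values in $[0,1]$ and does not depend on $a$. We have
$$H_{a,b}(\theta,u)=(T_{\rho_{a,b}}F_{b,u})(\chi),$$
where $T_\rho$ is the Gaussian noise operator, which multiplies the degree-$k$ Hermite component by $\rho^k$. For $|\rho|,|\rho'|\le b$ and $k\ge1$,
$$|\rho^k-\rho'^k|\le kb^{k-1}|\rho-\rho'|\le\frac{|\rho-\rho'|}{1-b}.$$
So $T_{\rho_{b,b}}-T_{\rho_{a,b}}$ has operator norm at most $2(b-a)/(1-b)$ on Gaussian $L^2$. Apply it to $F_{b,u}$, square, and average over $u$. ∎

**Proof of Theorem 1.2.** There is a chain $0=b_0<\dots<b_M=1$ whose consecutive pairs are feasible. If $n\le N$, the pair $(0,1)$ is feasible. Otherwise take $b_i=\sin\frac{i\pi}{2M}$, for which concavity gives
$$b_{i+1}-b_i\le\frac\pi{2M}\cos\frac{i\pi}{2M}\le t\sqrt{1-b_i^2}.$$
Lemma B.1 with $B=\mathbb R^d$ gives $\lambda(b_i)-\lambda(b_{i+1})\le\mathbb E\operatorname{Dev}_\theta(\mathcal G)$. Summing and letting $\varepsilon\to0$,
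$$\tfrac12\le\mathbb E\operatorname{App}_\theta(\mathcal G)+M\,\mathbb E\operatorname{Dev}_\theta(\mathcal G).$$
Hence $F_j(\theta):=\operatorname{App}_\theta(\mathcal G_j)+\operatorname{Dev}_\theta(\mathcal G_j)$ has mean at least $\frac1{2M}$. With (2), this proves part 1.

By Lemma A.1, $F_j$ is $\frac3{\sqrt{2\pi}}$-Lipschitz. By (3), with probability at least $1-\delta_j$,
$$F_j(\theta)\ge\frac1{2M}-3\sqrt{\frac{\ln(1/\delta_j)}{\pi N}}.$$
For part 2, take $\delta_j=\delta/J$ and use $3/\sqrt\pi<2$. For part 3, take $\delta_j=q_j\delta$. Since $n\le N/6$ implies $\frac9{\pi N}\le\frac1{2n}$, the subtracted term is then at most $e_j$. In both cases, a union bound and (2) finish the proof. ∎

The main work for Theorem 1.3 is the following tail bound.

**Lemma B.2.** *There are universal $c_1\in(0,\frac1{16}]$ and $N_0$ such that, whenever $n\ge N\ge N_0$, every class satisfies*
$$\Pr\big[\operatorname{App}_\theta(\mathcal G)+\operatorname{Dev}_\theta(\mathcal G)\le c_1t\big]\le e^{-N/64}.$$

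*Proof.* Let $Z:=\{\theta:\operatorname{Dev}_\theta(\mathcal G)\le c_1t\}$, which is closed. We may assume $\Pr[\theta\in Z]>e^{-N/64}$, since otherwise there is nothing to prove. We will show $\mathbb E\operatorname{App}_\theta(\mathcal G)\ge3/8$. This suffices, because (3) and Lemma A.1 then give $\Pr[\operatorname{App}_\theta(\mathcal G)\le1/4]\le e^{-\pi N/64}$.

*Step 1: divide the chain into blocks.* Let $k_*\ge0$ be the least integer with $2^{-k_*}\le t^2$. For $1\le k\le k_*$, block $k$ divides $[1-2^{1-k},1-2^{-k}]$ into $M_k:=\lceil2^{-k/2}/t\rceil$ equal steps. These steps are feasible, since $\sqrt{1-a^2}\ge2^{-k/2}$ on the block. Block $k_*+1$ is the single step $(1-2^{-k_*},1)$, which is feasible by the choice of $k_*$. Set $M_{k_*+1}:=1$.

Minimality of $k_*$ and $t\le1$ give $t\le2\cdot2^{-k/2}$ for all $k\le k_*+1$. Therefore
$$M_k\le3\cdot2^{-k/2}/t.$$
Define $V_k:=\sum(H_{a,a}-H_{a,b})$, summed over the steps $(a,b)$ of block $k$. By part 1 of Lemma B.1,
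$$\sum_k\mathbb EV_k=\lambda(0)-\lambda(1)\ge\tfrac12-\mathbb E\operatorname{App}_\theta(\mathcal G)-\varepsilon. \tag{7}$$

*Step 2: bound each block in $L^2$.* If block $k\le k_*$ has endpoints $p<p'$, then telescoping gives
$$V_k=H_{p,p}-H_{p',p'}+\sum(H_{b,b}-H_{a,b}).$$
By part 3 of Lemma B.1, $\|V_k\|_2\le1+2(p'-p)/(1-p')=3$. The last block has $|V_k|\le1$. So $\|V_k\|_2\le3$ for every block.

*Step 3: transfer the deviation from $Z$.* Set $r_k^2:=k/8$ and $K_k:=Ce^{k/4}$, where $C\ge2$ is a constant chosen below. Let $\theta'$ be a measurably chosen nearest point to $\theta$ in $Z$. Let $B_k(\theta)$ be the set from Lemma A.2 for $\theta$, $\theta'$ and $K_k$. Consider the event
$$\Omega_k:=\{\|\theta-\theta'\|\le r_k\text{ and }u\in B_k(\theta)\}.$$
By (4), its first condition fails with probability at most $e^{N/64-Nk/32}\le e^{-Nk/64}$. Together with Lemma A.2, this gives
$$\Pr[\Omega_k^c]\le e^{-Nk/64}+e^{-k/8}/C.$$
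For each $\theta$ with $\|\theta-\theta'\|\le r_k$, apply part 2 of Lemma B.1 and then Lemma A.2 to every step of the block. Averaging over $\theta$,
$$\mathbb E[V_k\mathbf 1_{\Omega_k}]\le M_k\big(2K_kc_1t+n^{-1/2}\big).$$
On $\Omega_k^c$, use Step 2 and Cauchy–Schwarz. Altogether,
$$\sum_k\mathbb EV_k\le\sum_{k\ge1}\Big[3\cdot2^{-k/2}\big(2Cc_1e^{k/4}+N^{-1/2}\big)+3e^{-Nk/128}+3C^{-1/2}e^{-k/16}\Big].$$
All four series converge, since $e^{1/4}<\sqrt2$. Choose $C$ large, then $c_1$ small and $N_0$ large, so that the total is at most $1/8$. Comparing with (7) and letting $\varepsilon\to0$ gives $\mathbb E\operatorname{App}_\theta(\mathcal G)\ge3/8$. ∎

**Proof of Theorem 1.3.** First let $n\ge N$. At most $e^{N/128}$ classes have $q_j\ge e^{-N/128}$. By Lemma B.2, with probability at least $1-e^{-N/128}$, all of them have $\operatorname{App}+\operatorname{Dev}>c_1t$. Every other class has $e_j\ge t/16\ge c_1t$. So the right side of (2) is at least $c_1t$.

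That right side is nonincreasing in $n$ by Lemma A.1. Hence for $n<N$ it is at least $c_1$, with the same probability.

Finally, $L(f)\le U(f)$ for all $f$ with probability at least $1-\delta$. On both events, (2) gives $2U(f)\ge c_1\min\{1,t\}$. ∎

**Proof of Proposition 1.1.** For standard Gaussians $X,Y$ with correlation $\rho\in(0,1)$, and $s=\rho/(1-\rho^2)$,
$$\mathbb Ee^{-sXY}=\big((1+s\rho)^2-s^2\big)^{-1/2}=\sqrt{1-\rho^2}.$$
So a sum of $d$ independent copies of $XY$ is nonpositive with probability at most $e^{-d\rho^2/2}$.

Let $u=yx$ be a fresh signed example. Its coordinatewise correlation with each $u_i$ is $1/(N+1)$. By a union bound, $\langle u,u_i\rangle>0$ for all $i$, except with the stated probability. In that case, a node with $v_k\ne0$ is active exactly when $c_k$ has sign $y$, so $yh(x)>0$.

For the averaging rule, the squared correlation between $u$ and $\sum_iu_i$ is $n/((N+1)(N+n))$, and the same estimate applies. ∎

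**Proof of Proposition 1.4.** Both links below are Lipschitz and have $\psi(1)=0$. Let $R:=\sqrt{d/N}$ and $\bar\theta:=\theta/\|\theta\|$, and let $\Xi$ be the matrix with rows $\xi_i$. As $d\to\infty$ with $n$ and $N$ fixed, in probability,
$$\frac{\|\theta\|}R\to1,\qquad\frac{\|\Xi\|_{\mathrm{op}}}{R\sqrt n}\to t,\qquad\frac{\|\Xi\bar\theta\|}R\to0.$$
The second limit holds because $\Xi\Xi^{\mathsf T}/d\to I_n$.

The student $g$ with $v=\bar\theta$ has $\mathbb EL(g)=\mathbb E\hat L(g)\to0$, and $\Phi(f,g)\le L(f)+L(g)$. It remains to bound the deviation.

For a unit vector $v$ with student $g_v$, put $a:=\langle v,\bar\theta\rangle$ and $s_i:=\langle v,u_i\rangle/R-a$. Splitting $v$ along $\bar\theta$ and its orthogonal complement gives
$$\Big(\frac1n\sum_is_i^2\Big)^{1/2}\le t\sqrt{1-a^2}+o(1),\qquad L(g_v)=\psi(a)+o(1),$$
where $o(1)$ tends to zero in probability, uniformly in $v$. Thus
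$$L(g_v)-\hat L(g_v)\le\frac1n\sum_i\big(\psi(a)-\psi(a+s_i)\big)+o(1). \tag{8}$$
The clipped link is $\frac12$-Lipschitz, so (8) is at most $t/2+o(1)$.

For the second link, cut off the arcsine density smoothly near $\pm1$ and renormalize. This gives an even smooth density $p$, supported in $(-1,1)$, with $p(a)\le\frac{1+\eta}{\pi\sqrt{1-a^2}}$. Let $\psi(b):=\int_b^\infty p$. By Taylor's theorem, (8) is at most
$$p(a)\,t\sqrt{1-a^2}+\tfrac12\|p'\|_\infty t^2+o(1)\le\frac{1+\eta}\pi t+C_\eta t^2+o(1).$$
Deviations are bounded by $1$, so both estimates pass to expectations. ∎

## C Proofs for Sections 1.3 and 1.4

**Proof of Theorem 1.5.** Let $g'$ be the student produced from the same $m$ inputs and the same internal randomness, but with the true labels. A union bound gives $\Pr[g\ne g']\le m\varepsilon$.

Let $w$ be the decoy (5) for $(a,b)=(0,1)$, which is feasible since $n\le N$. By (6), $(w,u_1,\dots,u_n)$ and $(\theta,u_1,\dots,u_n)$ are centered Gaussians with the same covariance. The labels are independent of both, so $(w,S)$ has the law of $(\theta,S)$. Validity therefore implies that, with probability at least $1-\delta$, every predictor satisfies $L_w(\cdot)\le\Psi(\cdot,S)$.

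The decoy is a function of the training noise and $\zeta$, whereas $g'$ is a function of $\theta$, the fresh examples and the algorithm's randomness. So $w$ and $g'$ are independent.

Since $\mu_{-w}$ is $\mu_w$ with its labels flipped, $L_w(g')+L_{-w}(g')\ge1$. Hence $\mathbb E[L_w(g')\mid g']\ge1/2$. By (3) and Lemma A.1, with probability at least $1-\delta$,
$$L_w(g')\ge\frac12-\sqrt{\frac{\ln(1/\delta)}{\pi N}}.$$
Intersecting the three events proves the theorem. ∎

**Proof of Proposition 1.6.** Let $\bar\nu$ be $\nu$ with independent uniform labels, and let $Q$ be the law of the algorithm's output on a sample from $\bar\nu^{n_0}$. For $\theta\in\Theta_0$,
$$\mathrm{KL}(\mu_\theta^{n_0}\,\|\,\bar\nu^{n_0})\le n_0(\kappa+\ln2).$$
Let $p_\theta:=Q\{g:L_\theta(g)\le\varepsilon\}$. The same event has probability at least $1/2$ when the sample comes from $\mu_\theta$. Data processing for its indicator gives $\frac12\ln(1/p_\theta)-\ln2\le n_0(\kappa+\ln2)$, and so
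$$p_\theta\ge p_0:=\tfrac14e^{-2n_0(\kappa+\ln2)}.$$
Form $\mathcal G$ from $\lceil\ln(1/\delta)/p_0\rceil$ independent draws from $Q$. For each $\theta\in\Theta_0$, it has $\operatorname{App}_\theta(\mathcal G)>\varepsilon$ with probability at most $\delta$. Averaging over the prior, some realization of $\mathcal G$ satisfies the claimed probability bound. Its cardinality is at most $2\ln(1/\delta)/p_0$, which gives the bound on $\ln|\mathcal G|$. ∎
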